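# Existence of common fixed points for families of demicontractive and pseudocontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative methods for infinite families of demicontractive or strictly pseudocontractive mappings presuppose a common fixed point, and Maingé asked when such a point exists. We prove three existence theorems. First, in an arbitrary Banach space, every commuting family of continuous hemicontractive self-mappings of a compact convex set has a common fixed point. This extends DeMarr's theorem to continuous quasi-nonexpansive, demicontractive and pseudocontractive mappings, without strict convexity. Second, Bruck's theorem holds for commuting Lipschitz pseudocontractions of a weakly compact convex set with the hereditary fixed point property. Third, if an elementary amenable group acts on a bounded closed convex subset of a Hilbert space by quasi-nonexpansive mappings, each having a fixed point, then it has a common fixed point. This last result needs no continuity, and its proof uses the classification of finite simple groups. Examples show that the first theorem fails for weakly compact sets and that the third fails for a free group.

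*Keywords:* Demicontractive; Quasi-nonexpansive; Pseudocontractive; Common fixed point; Nonexpansive retract; Elementary amenable group

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $(X,|\cdot|)$, and $J(u):=\{j\in X^*:\ |j|=|u|,\ \langle u,j\rangle=|u|^2\}$. For a mapping $T:C\to C$ with fixed point set $\mathrm{Fix}(T)$, consider the inequality

$$\langle (x-Tx)-(y-Ty),\,j\rangle\geqslant\lambda\,|(x-Tx)-(y-Ty)|^2\quad\text{for some } j\in J(x-y). \tag{1.1}$$

The mapping $T$ is said to be:

(i) *pseudocontractive* if (1.1) holds with $\lambda=0$ for all $x,y\in C$, and *strictly pseudocontractive* if it holds with a constant $\lambda>0$;

(ii) *hemicontractive* if (1.1) holds with $\lambda=0$ for all $x\in C$ and $y\in\mathrm{Fix}(T)$, and *demicontractive* if it holds for these pairs with a constant $\lambda>0$;

(iii) *quasi-nonexpansive* if $|Tx-q|\leqslant|x-q|$ whenever $x\in C$ and $q\in\mathrm{Fix}(T)$.

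For $\lambda=0$, (1.1) reads $\langle Tx-Ty,j\rangle\leqslant|x-y|^2$. All these mappings are hemicontractive, and strict pseudocontractions are Lipschitz.

Maingé [19] proved that a regularized inertial algorithm converges strongly to a common fixed point of infinitely many demicontractive operators on a Hilbert space, under demiclosedness and suitable conditions on the parameters, provided that such a point exists. In [19, Remark 4.5] he noted that he knew of no theorem supporting this proviso, even for strict pseudocontractions, and he proposed the existence question for study. The closest results known to us are the following.

(i) Commuting nonexpansive mappings have a common fixed point when $C$ is compact (DeMarr [11]), and more generally when $C$ satisfies condition (HFP) below (Bruck [7]). See also [3,15].

(ii) For recent extensions to groups and semigroups of nonexpansive mappings, see [2,23].

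(iii) Common fixed point theorems involving quasi-nonexpansive mappings were obtained by Dotson [12] and by Itoh and Takahashi [16] in strictly convex spaces, where the fixed point sets are convex.

The results (i) and (ii) use control of the distance between any two image points, which quasi-nonexpansive mappings do not provide. A single pseudocontraction can be replaced by its nonexpansive resolvent [6], but resolvents of commuting nonlinear mappings need not commute. For commuting demicontractive mappings in a Hilbert space, the convexity underlying (iii) gives a short answer (Proposition 5.1). The real difficulties appear when the fixed point sets are not convex, or when the mappings do not commute. We treat both situations.

Let $\kappa\geqslant1$ be an ordinal and let $(T_\alpha)_{\alpha<\kappa}$ be self-mappings of $C$. Put

$$S_0:=C,\qquad S_\alpha:=\bigcap_{\beta<\alpha}\mathrm{Fix}(T_\beta)\quad(1\leqslant\alpha\leqslant\kappa),\qquad S:=S_\kappa .$$

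In place of commutativity we use the weaker condition

(C) $T_\alpha(S_\alpha)\subset S_\alpha$ for all $\alpha<\kappa$.

It covers two typical cases.

(1) A commuting family satisfies (C) for every well-ordering.

(2) A solvable group $G$ of bijections of $C$ satisfies (C) if it is well-ordered so that each term $G^{(k)}$ of the derived series is an initial segment. Indeed, the predecessors of $g\in G^{(k)}\setminus G^{(k+1)}$ generate a subgroup between $G^{(k+1)}$ and $G^{(k)}$, and $g$ normalizes every such subgroup.

The other assumptions are listed here for reference.

(H1) Each $T_\alpha$ is continuous and hemicontractive, and $T_0(C)$ is relatively compact.

(H2) Each $T_\alpha$ is pseudocontractive and Lipschitz, with a constant that may depend on $\alpha$.

(HFP) $C$ is weakly compact, and every nonexpansive self-mapping of a nonempty closed convex subset of $C$ has a fixed point.

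We prove that $S\neq\emptyset$ under (C) and (H1) (Theorem 3.2), and that $S$ is a nonempty nonexpansive retract of $C$ under (C), (H2) and (HFP) (Theorem 3.3). Neither theorem requires strict convexity or smoothness. In Section 4 we go beyond (C) for quasi-nonexpansive mappings with fixed points on bounded closed convex subsets of a Hilbert space. There we obtain a common fixed point for every finite group, and then for every elementary amenable group (Theorem 4.4).

## 2. Preliminaries

We borrow a notion from the theory of best coapproximation (cf. [1]). A nonempty set $F\subset C$ is an *existence set* if for every $y\in C$ there is a point $y^*\in F$ such that

$$|y^*-q|\leqslant|y-q|\qquad\forall q\in F. \tag{2.1}$$

Such a set need not be convex, and $y^*$ need not be unique. The first lemma gives a continuous choice, up to a small error. The selection device is adapted from the study of sets of efficient points (cf. Peleg [21]).

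**Lemma 2.1.** *Let $F$ be a compact existence set and let $\varepsilon>0$. There is a continuous mapping $\rho:C\to F$ such that $|\rho(y)-q|\leqslant|y-q|+\varepsilon$ for all $y\in C$ and $q\in F$.*

**Proof.** Let $(q_k)_{k\geqslant1}$ be dense in $F$, and set

$$\Phi(z):=\sum_{k\geqslant1}2^{-k}|z-q_k|^2,\qquad D(y):=\{z\in F:\ |z-q|\leqslant|y-q|+\varepsilon\ \ \forall q\in F\}.$$

The function $\Phi$ is continuous on $X$, and $\Phi(y^*)\leqslant\Phi(y)$. The set $D(y)$ is compact and contains $y^*$, so $\Phi$ attains its minimum on it.

The minimizer is unique. Let $z\neq z'$ belong to $D(y)$ and put $m:=(z+z')/2$. By (2.1), $m^*\in D(y)$. Moreover $|z-q_k|\neq|z'-q_k|$ when $q_k$ is close enough to $z$, whence

$$\Phi(m^*)\leqslant\sum_{k\geqslant1}2^{-k}\Big(\frac{|z-q_k|+|z'-q_k|}{2}\Big)^2<\frac{\Phi(z)+\Phi(z')}{2}.$$

Let $\rho(y)$ be the minimizer. Since $F$ is compact, continuity follows once we show that $y_n\to y$ and $\rho(y_n)\to z$ imply $z=\rho(y)$. Clearly $z\in D(y)$. For $t\in(0,1)$ put $u_t:=(1-t)\rho(y)+ty$. As soon as $|y_n-y|\leqslant t\varepsilon$, we have for all $q\in F$

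$$|u_t^*-q|\leqslant|u_t-q|\leqslant|y-q|+(1-t)\varepsilon\leqslant|y_n-q|+\varepsilon .$$

Thus $u_t^*\in D(y_n)$, and $\Phi(\rho(y_n))\leqslant\Phi(u_t^*)\leqslant\Phi(u_t)$. Letting $n\to\infty$ and then $t\to0$ gives $\Phi(z)\leqslant\Phi(\rho(y))$. Hence $z=\rho(y)$. □

We deduce a variational inequality of Hartman–Stampacchia type [13] on these possibly nonconvex sets.

**Lemma 2.2.** *Let $F$ be a compact existence set and let $U:F\to C$ be continuous. There is $z\in F$ such that*

$$|z-q|\leqslant|z+h(Uz-z)-q|\qquad\forall q\in F,\ \forall h\in(0,1]. \tag{2.2}$$

*If $U(F)\subset F$, then $Uz=z$.*

**Proof.** Fix $s\in(0,1]$ and $\varepsilon>0$, and take $\rho$ from Lemma 2.1. The mapping $y\mapsto(1-s)\rho(y)+sU\rho(y)$ sends $C$ continuously into a compact subset of $C$. By Schauder's theorem it has a fixed point $y$. The point $v:=\rho(y)\in F$ satisfies

$$|v-q|\leqslant|y-q|+\varepsilon=|v+s(Uv-v)-q|+\varepsilon\qquad\forall q\in F.$$

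Taking a cluster point as $\varepsilon\to0$, we get $z_s\in F$ which satisfies (2.2) for $h=s$. The right-hand side of (2.2) is a convex function of $h$ that equals the left-hand side at $h=0$. Hence $z_s$ satisfies (2.2) for all $h\in[s,1]$. Any cluster point $z$ of $(z_s)$ as $s\to0$ has the required property. For the last assertion take $q=Uz$ and $h=1$. □

The next lemma compensates for the failure of resolvents to commute. For nonexpansive $T$, compositions with retractions were used in this way by Bruck [7] and Ishikawa [15].

**Lemma 2.3.** *Let $R$ be a nonexpansive retraction of $C$ onto $F$, and let $T:C\to C$ be a Lipschitz pseudocontraction with $T(F)\subset F$. Then $F\cap\mathrm{Fix}(T)$ is the fixed point set of a nonexpansive self-mapping of $C$.*

**Proof.** Let $L$ be a Lipschitz constant of $T$, and choose $t\in(0,1)$ with $tL<1/2$. By the contraction principle, for each $x\in C$ there is a unique $Vx\in C$ with

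$$Vx=(1-t)x+tT(Vx).$$

For a suitable $j\in J(Vx-Vx')$ we have

$$|Vx-Vx'|^2=(1-t)\langle x-x',j\rangle+t\langle TVx-TVx',j\rangle\leqslant(1-t)|x-x'|\,|Vx-Vx'|+t|Vx-Vx'|^2 .$$

So $V$, and therefore $RV$, is nonexpansive. Evidently $F\cap\mathrm{Fix}(T)\subset\mathrm{Fix}(RV)$.

Conversely, let $x=RVx$, and put $y:=Vx$ and $r:=|x-Tx|$. Since $|y-x|=t|Ty-x|\leqslant tL|y-x|+tr$, we have $|y-x|\leqslant2tr$. Now $x\in F$, so $Tx\in F$ and $RTx=Tx$. Consequently

$$r=|Ry-RTx|\leqslant|y-Tx|\leqslant(1-t)r+t|Ty-Tx|\leqslant(1-t)r+2t^2Lr .$$

Thus $r\leqslant2tLr$, which forces $r=0$. □

Finally, we record the classical nearest point argument (cf. [12,16]). In a Hilbert space, $P_F$ denotes the metric projection onto a nonempty closed convex set $F$. In such a space, quasi-nonexpansive means demicontractive with $\lambda=1/2$.

**Lemma 2.4.** *Let $X$ be a Hilbert space and let $T:C\to C$ be demicontractive. Then $\mathrm{Fix}(T)$ is closed and convex. If it is nonempty, it meets every nonempty closed convex set $F\subset C$ with $T(F)\subset F$.*

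**Proof.** We have

$$\mathrm{Fix}(T)=\{q\in C:\ \langle x-Tx,x-q\rangle\geqslant\lambda|x-Tx|^2\ \ \forall x\in C\},$$

where the inclusion $\supset$ follows by taking $x=q$. This set is closed and convex. Let $q\in\mathrm{Fix}(T)$ and $p:=P_Fq$. Since $Tp\in F$, we get $\lambda|p-Tp|^2\leqslant\langle p-Tp,p-q\rangle\leqslant0$. □

## 3. Existence results in Banach spaces

The key step is that compact existence sets are stable under passage to fixed point sets. We prove this by applying Lemma 2.2 to a viscosity regularization of the mapping.

**Lemma 3.1.** *Let $T:C\to C$ be continuous and hemicontractive. Assume that either*

(a) *$F$ is a compact existence set and $T(F)\subset F$, or*

(b) *$F=C$ and $T(C)$ is relatively compact.*

*Then $F\cap\mathrm{Fix}(T)$ is a compact existence set. In particular, it is nonempty.*

**Proof.** In both cases $T(F)$ is relatively compact, so $F':=F\cap\mathrm{Fix}(T)$ is compact. Fix $x\in C$ and $t\in(0,1)$, and define $Uy:=(1-t)x+tTy$. There is a point $z=z^t\in F$ satisfying (2.2). In case (a) this is Lemma 2.2. In case (b) we take a fixed point of $U$, given by Schauder's theorem.

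Choosing $q=Tz\in F$ and $h=1$ in (2.2), we obtain

$$|z^t-Tz^t|\leqslant(1-t)\,|x-Tz^t|. \tag{3.1}$$

Next let $q\in F'$. For $h\in(0,1)$ put $y_h:=z+h(Uz-z)\in C$, and choose $j\in J(y_h-q)$ with $\langle Ty_h-q,j\rangle\leqslant|y_h-q|^2$. By (2.2),

$$h\langle Uz-z,j\rangle=|y_h-q|^2-\langle z-q,j\rangle\geqslant|y_h-q|\big(|y_h-q|-|z-q|\big)\geqslant0 .$$

Since $Uz-q=(y_h-q)+(1-h)(Uz-z)$, it follows that

$$|y_h-q|^2\leqslant\langle Uz-q,j\rangle\leqslant(1-t)|x-q|\,|y_h-q|+t|y_h-q|^2+t|Tz-Ty_h|\,|y_h-q| .$$

Hence $(1-t)|y_h-q|\leqslant(1-t)|x-q|+t|Tz-Ty_h|$. Letting $h\to0$ yields

$$|z^t-q|\leqslant|x-q|\qquad\forall q\in F'. \tag{3.2}$$

By (3.1) and the relative compactness of $T(F)$, the points $z^t$ have a cluster point $\bar z$ as $t\to1$, and $\bar z\in F'$. By (3.2), $|\bar z-q|\leqslant|x-q|$ for all $q\in F'$. □

We can now state the first main result.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a Banach space, and assume* (C) *and* (H1). *Then $S$ is a nonempty compact existence set, and every continuous self-mapping of $S$ has a fixed point.*

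*In particular, if $C$ is compact, every commuting family of continuous self-mappings of $C$, all but at most one of which are hemicontractive, has a common fixed point.*

**Proof.** We show by transfinite induction that $S_\alpha$ is a compact existence set for $1\leqslant\alpha\leqslant\kappa$. Lemma 3.1(b) gives the case $\alpha=1$. Lemma 3.1(a) and (C) give the successor step.

Let $\alpha$ be a limit ordinal and let $x\in C$. For $1\leqslant\beta<\alpha$ the sets

$$D_\beta:=\{z\in S_\beta:\ |z-q|\leqslant|x-q|\ \ \forall q\in S_\alpha\}$$

are compact and decreasing. They are nonempty because $S_\beta$ is an existence set containing $S_\alpha$. A point of their intersection lies in $S_\alpha$ and satisfies (2.1) for $y=x$ and $F=S_\alpha$. This completes the induction.

The fixed point property of $S$ follows from Lemma 2.2. For the last assertion, apply this to the family formed by the identity and the hemicontractive members. The remaining mapping, if any, leaves their common fixed point set invariant. □

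The second main result uses Bruck's theorem [7, Theorem 1] in the following form: *under* (HFP), *the common fixed point set of any commuting family of nonexpansive self-mappings of $C$ is a nonempty nonexpansive retract of $C$.*

**Theorem 3.3.** *Assume* (C), (H2) *and* (HFP). *Then $S$ is a nonempty nonexpansive retract of $C$.*

**Proof.** We construct nonexpansive retractions $R_\alpha$ of $C$ onto $S_\alpha$, for $\alpha\leqslant\kappa$, such that

$$R_\alpha R_\beta=R_\alpha\qquad(\beta\leqslant\alpha). \tag{3.3}$$

Since $S_\alpha\subset S_\beta$, we also have $R_\beta R_\alpha=R_\alpha$, so such retractions commute. Let $R_0$ be the identity.

Suppose that $R_\alpha$ has been constructed and $\alpha<\kappa$. By (C) and Lemma 2.3, $S_{\alpha+1}$ is the fixed point set of a nonexpansive self-mapping of $C$. By Bruck's theorem it is the range of a nonexpansive retraction $P$. Then $R_{\alpha+1}:=PR_\alpha$ has the required properties.

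Let $\alpha$ be a limit ordinal. The commuting family $(R_\beta)_{\beta<\alpha}$ has common fixed point set $S_\alpha$, so Bruck's theorem gives a nonexpansive retraction $P$ onto $S_\alpha$. Choose an ultrafilter on $\alpha$ containing all final segments, and let $Wx$ be the weak limit of $R_\beta x$ along it. The mapping $W:C\to C$ is nonexpansive, by weak lower semicontinuity of the norm. It fixes $S_\alpha$ pointwise, and (3.3) gives $WR_\beta=W$ for $\beta<\alpha$. We take $R_\alpha:=PW$. □

For weakly compact $C$, condition (HFP) is plainly necessary if the conclusion is to hold on all nonempty closed convex subsets of $C$. It is satisfied when $C$ is weakly compact and has normal structure [17]. The recent preprint [20] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive Banach space has a fixed point. With that result, which we use nowhere else, Theorem 3.3 gives the following.

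**Corollary 3.4.** *Every commuting family of Lipschitz pseudocontractive self-mappings of a nonempty bounded closed convex subset of a reflexive Banach space has a common fixed point. This applies in particular to strict pseudocontractions.*

The two theorems cannot be merged. In particular, compactness in Theorem 3.2 cannot be replaced by weak compactness.

**Example 3.5.** Let $B$ be the closed unit ball of $L^2(0,\infty)$. For $s\geqslant0$ and $u\in B$ define

$$(f_su)(r):=\begin{cases}(1-|u|^2)^{1/2}e^{(r-s)/2},& r<s,\\ u(r-s),& r>s.\end{cases}$$

Then $1-|f_su|^2=e^{-s}(1-|u|^2)$. It follows that $(f_s)$ is a jointly continuous semigroup of self-mappings of $B$, with $f_0$ the identity. A fixed point of $f_1$ would have norm one, vanish on $(0,1)$ and be $1$-periodic, so there is none.

Give $X:=L^2(0,\infty)\times\mathbb R$ the norm $\max\{|u|,|t|\}$, and let $C:=B\times[0,5]$. Take a continuous $a:[0,5]\to[0,1]$ with $a=0$ on $[0,2]$ and $a=1$ on $[3,5]$. Set

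$$T(u,t):=\big(f_{a(t)}u,\ t^2/5\big),\qquad U(u,t):=\big(f_{1-a(\sqrt{5t})}u,\ \sqrt{5t}\big).$$

These mappings are continuous and $TU(u,t)=UT(u,t)=(f_1u,t)$. Their fixed point sets, $B\times\{0\}$ and $B\times\{5\}$, are disjoint.

Both are quasi-nonexpansive. For $t\leqslant2$, the mapping $T$ keeps $u$ and does not increase $t$. For $t\geqslant2$, the distance from $(u,t)$ to any point of $B\times\{0\}$ equals $t$, while that from $T(u,t)$ is at most $\max\{2,t^2/5\}\leqslant t$. The same argument applies to $U$, with the cases $t\geqslant3$ and $t\leqslant3$.

**Remark 3.1.** Continuity cannot be omitted from Theorem 3.2, even if each mapping has a fixed point. To see this, repeat Example 3.5 with $B=[-1,1]$, where $(f_s)$ is the translation semigroup of $\mathbb R$ transported to $B$ by a bijection. Nor can two arbitrary continuous mappings be allowed, in view of the examples of Boyce [4] and Huneke [14] on an interval.

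## 4. Groups of quasi-nonexpansive operators

In this section $X$ is a Hilbert space and $C$ is bounded. We consider an action of a group $G$ on $C$ such that

(Q) for each $g\in G$, the mapping $x\mapsto gx$ is quasi-nonexpansive and has a fixed point.

No continuity is assumed. We write $G_x$ for the stabilizer of $x$, $N_G(K)$ for the normalizer of a subgroup $K$, and $F(K)$ for the common fixed point set of $K$. By Lemma 2.4, $F(K)$ is closed and convex. Also $gF(K)=F(gKg^{-1})$.

For a group of isometries, the circumcenter of an orbit is a common fixed point. This argument is not available under (Q), but some distances are still preserved.

**Lemma 4.1.** *Assume* (Q). *If $x,y\in C$ and $g$ belongs to the subgroup generated by $G_x\cup G_y$, then $|gx-gy|=|x-y|$.*

**Proof.** Applying (Q) to an element and to its inverse, we see that each element of $G$ preserves the distance to each of its fixed points. Put $d(g):=|gx-gy|$. If $h\in G_x$, then $ghg^{-1}$ fixes $gx=ghx$ and sends $gy$ to $ghy$. Thus $d(gh)=d(g)$ for all $g\in G$. The same holds for $h\in G_y$, and the result follows. □

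Let $G$ be a finite nonabelian simple group and $M$ a maximal subgroup, so that $N_G(M)=M$. We call a family $\mathcal I$ of subgroups of $G$ *$M$-closed* if:

(N1) subgroups and conjugates of members of $\mathcal I$ belong to $\mathcal I$;

(N2) $N_G(K)\in\mathcal I$ whenever $K\neq\{1\}$ belongs to $\mathcal I$ or is contained in two distinct conjugates of $M$.

The next lemma turns an action without a common fixed point into such a family.

**Lemma 4.2.** *Let $G$ be a finite nonabelian simple group with an action satisfying* (Q), *and let $M$ be a maximal subgroup. If $F(M)\neq\emptyset$ and $F(G)=\emptyset$, then some $M$-closed family does not contain $M$.*

**Proof.** Let $\mathcal M$ be the set of conjugates of $M$ and let $n:=|\mathcal M|$. For $L\in\mathcal M$, every point of $F(L)$ has stabilizer exactly $L$. Any two distinct members of $\mathcal M$ generate $G$. We proceed in three steps.

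(1) *An extremal orbit.* The continuous convex function

$$E(x):=\sum_{L,L'\in\mathcal M}|x_L-x_{L'}|^2$$

has a minimizer $x=(x_L)$ on the weakly compact convex set $\prod_{L\in\mathcal M}F(L)$. By the parallelogram law, all minimizers have the same differences $x_L-x_{L'}$.

The group $G$ acts on this product by $(g\cdot x)_{gLg^{-1}}:=gx_L$, and it preserves $E$ by Lemma 4.1. If $g\in L$, the minimizers $x$ and $g\cdot x$ have the same $L$-coordinate, so they coincide. Since the members of $\mathcal M$ generate $G$, we get $g\cdot x=x$ for all $g\in G$.

Thus $Q:=\{x_L:L\in\mathcal M\}$ is an orbit of $n$ points, on which $G$ acts isometrically. For a nonempty finite set $A\subset X$ with barycenter $c_A$, we have the identity

$$|y-c_A|^2=\frac1{|A|}\sum_{u\in A}|y-u|^2-\frac1{2|A|^2}\sum_{u,v\in A}|u-v|^2 . \tag{4.1}$$

Let $c$ be the barycenter of $Q$. By (4.1), all points of $Q$ lie at the same distance $r>0$ from $c$, and $E(x)=2n^2r^2$. Let $B$ be the *open* ball with center $c$ and radius $r$, and define

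$$\mathcal I:=\{K\leqslant G:\ Gy\subset B\text{ for some }y\in F(K)\}.$$

This family satisfies (N1). It does not contain $M$. Indeed, if $y\in F(M)$ and $Gy\subset B$, then the tuple $y_{gMg^{-1}}:=gy$ would satisfy

$$E\big((y_L)\big)\leqslant2n\sum_{L\in\mathcal M}|y_L-c|^2<2n^2r^2 .$$

(2) *Equivariant projections.* Let $K$ be as in (N2), so that $F(K)\neq\emptyset$. Put $Q_K:=Q\cap F(K)$. The intersection of all conjugates of $M$ is trivial, so $Q\setminus Q_K$ is nonempty. This set is $K$-invariant and contains no fixed point of $K$, so it has at least two points. Its barycenter $c_K$ therefore lies in $B$.

Let $y\in F(K)$ and $u\in Q\setminus Q_K$. The subgroup $G_u$ is maximal and does not contain $K$, so $G_y$ and $G_u$ generate $G$. By Lemma 4.1, $|gy-gu|=|y-u|$ for all $g\in G$. Applying (4.1) to $Q\setminus Q_K$ and to its image under $g$, we obtain

$$|gy-c_{gKg^{-1}}|=|y-c_K|\qquad\forall y\in F(K),\ \forall g\in G .$$

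Hence the points $p_K:=P_{F(K)}c_K$ satisfy $gp_K=p_{gKg^{-1}}$. In particular $p_K\in F(N_G(K))$. The hypothesis on $K$ in (N2) is invariant under conjugation. So (N2) will follow if we prove that $p_K\in B$ for every such $K$.

(3) *The projections lie in $B$.* If $Q_K=\emptyset$, then $K$ lies in no conjugate of $M$, so $K\in\mathcal I$ and $F(K)$ meets $B$. In this case $c_K=c$, and therefore $p_K\in B$.

Suppose that $Q_K\neq\emptyset$, and let $b\in F(K)$ be its barycenter. Then $c$ lies on the segment $[b,c_K]$. Let $m$ be the midpoint of this segment. The projection inequality $\langle c_K-p_K,b-p_K\rangle\leqslant0$ means that $|p_K-m|\leqslant|b-m|$. Consequently

$$|p_K-c|\leqslant|p_K-m|+|m-c|\leqslant|b-m|+|m-c|=\max\{|b-c|,|c_K-c|\}. \tag{4.2}$$

If $Q_K$ has at least two points, then $b\in B$, and (4.2) gives $p_K\in B$.

It remains to treat $Q_K=\{b\}$. Here $|b-c|=r$, and $K\in\mathcal I$ because $K$ lies in only one conjugate of $M$. Take $y\in F(K)\cap B$. From $|y-c|<|b-c|$ we get $\langle c-b,y-b\rangle>0$. Since $c_K-b$ is a positive multiple of $c-b$, the point $b$ is not the projection of $c_K$ onto $F(K)$. Thus $p_K\neq b$.

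On the other hand, $|c_K-c|<r$, so $m$ lies strictly between $b$ and $c$. Equality throughout (4.2) would then force $p_K=b$. Hence $|p_K-c|<r$. □

The following lemma is purely group-theoretic. It is the only place where the classification of finite simple groups is used.

**Lemma 4.3.** *Every finite nonabelian simple group $G$ has a maximal subgroup $M$ which belongs to every $M$-closed family.*

**Proof.** A subgroup is *$p$-local* if it is the normalizer of a nontrivial $p$-subgroup. By simplicity, a maximal subgroup with a nontrivial normal $p$-subgroup is $p$-local. We first check that $G$ has a maximal subgroup $M$ of one of the following types:

(a) $M$ is $2$-local;

(b) $M$ is $p$-local for some prime $p$, and $p$ divides $|M\cap gMg^{-1}|$ for some $g\notin M$.

By the classification (see [22]), four cases cover all possibilities.

- *$G=A_n$ with $n\geqslant7$.* The stabilizer of $\{1,2,3\}$ is maximal and normalizes $\langle(123)\rangle$. The cycle $(123)$ also stabilizes $\{4,5,6\}$, so (b) holds. The groups $A_5\cong PSL_2(5)$ and $A_6\cong PSL_2(9)$ are treated in the third case.

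- *$G$ is of Lie type in characteristic $p$, and either $p=2$ or its BN-pair has rank at least two.* A maximal parabolic subgroup $M$ is maximal and $p$-local [8]. If $p=2$, (a) holds. Otherwise let $U\leqslant M$ be the standard maximal unipotent subgroup, and let $g\notin M$ represent the simple reflection omitted from $M$. Then $U\cap gUg^{-1}$ contains the root subgroup of any other simple root, so (b) holds.

- *$G$ is $PSL_2(q)$, $PSU_3(q)$ or ${}^2G_2(q)$, with $q$ odd.* The centralizer of an involution is maximal, except in $PSL_2(5)$, $PSL_2(7)$ and $PSL_2(9)$. These three groups have maximal subgroups isomorphic to $A_4$, $S_4$ and $S_4$, respectively. See [5, Chapter 8] and [18]. Thus (a) holds.

- *$G$ is sporadic or is the Tits group.* Each of these 27 groups has a $2$-local maximal subgroup, as the lists in [10,22] show.

Fix such an $M$ and an $M$-closed family $\mathcal I$. Say that a prime $p$ *occurs* if it divides the order of a member of $\mathcal I$. Suppose that $p$ occurs, and let $P\neq\{1\}$ be a $p$-subgroup in $\mathcal I$ of largest order. By (N1) and (N2), $P$ is a Sylow $p$-subgroup of $N_G(P)$, and hence of $G$. So $\mathcal I$ contains all $p$-subgroups, and by (N2) all $p$-local subgroups.

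In case (b), $p$ occurs by (N2), and therefore $M\in\mathcal I$. In case (a) it suffices to show that $2$ occurs. Assume that it does not. By (N2),

$$\text{no involution normalizes a nontrivial intersection of two distinct conjugates of } M. \tag{4.3}$$

In particular, distinct conjugates of $M$ share no involution, and $M\cap tMt=\{1\}$ for every involution $t\notin M$.

We now use a classical count of involutions. If $t,t'$ are involutions in the same coset $Mt\neq M$, then $t't$ belongs to $M$ and is inverted by $t$. So $t't\in M\cap tMt$, and $t'=t$. Thus at most $n-1$ involutions lie outside $M$, where $n:=|G:M|$. If $M$ contains $i\geqslant1$ involutions, its other conjugates supply $(n-1)i$ involutions outside $M$. Hence $i=1$.

The unique involution of $M$ is central in $M$. By (4.3), $M\cap gMg^{-1}=\{1\}$ for all $g\notin M$. Frobenius' theorem states that a subgroup with this property has a normal complement. This contradicts the simplicity of $G$. □

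By a theorem of Chou [9], the *elementary amenable* groups form the smallest class that contains the finite and the abelian groups and is closed under extensions and directed unions. This class includes all locally finite groups and all virtually solvable groups. Here is the third main result.

**Theorem 4.4.** *Let an elementary amenable group $G$ act on a nonempty bounded closed convex subset of a Hilbert space. If every element acts as a quasi-nonexpansive mapping with a fixed point, then $G$ has a common fixed point.*

**Proof.** Let $\mathcal P$ be the class of groups for which every action satisfying (Q), on every such set, has a common fixed point. It contains the cyclic groups. By weak compactness, it is closed under directed unions.

It is also closed under extensions. Let $N$ be normal in $G$, with $N$ and $G/N$ in $\mathcal P$. The set $F(N)$ is nonempty, bounded, closed, convex and $G$-invariant. By Lemma 2.4, each $g\in G$ has a fixed point in $F(N)$. So the induced action of $G/N$ on $F(N)$ satisfies (Q), and it has a common fixed point. It follows that $\mathcal P$ contains all abelian groups.

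Suppose that some finite group is not in $\mathcal P$, and let $G$ be one of least order. By the preceding observations, $G$ is nonabelian and simple. Take an action satisfying (Q) with $F(G)=\emptyset$, and let $M$ be given by Lemma 4.3. By minimality $F(M)\neq\emptyset$, so Lemma 4.2 contradicts the choice of $M$.

Hence $\mathcal P$ contains all finite groups, and therefore all elementary amenable groups. □

In contrast with the isometric case, some restriction on the group is necessary.

**Example 4.5.** Let $G$ be the free group on two generators, and let $\mathcal L$ be the set of its maximal cyclic subgroups. Each $g\neq1$ lies in a unique $L(g)\in\mathcal L$, and $L(g)$ is the only member of $\mathcal L$ normalized by $g$. In the Hilbert space $\ell^2(\mathcal L)\oplus\mathbb R^2$ put

$$D:=\Big\{u\in\ell^2(\mathcal L):\ u\geqslant0,\ \sum_Lu(L)\leqslant1\Big\},\qquad C:=D\times\{w:|w|\leqslant1\}.$$

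Identify $D$ with $D\times\{0\}$, write $e_L$ for the unit vectors, and let $A:=\{se_L:\ 0\leqslant s<1,\ L\in\mathcal L\}$. We define an action on $C$ in three pieces.

On $D\setminus A$, let $G$ permute the coordinates by conjugation. This action is isometric. An element $g\neq1$ has only infinite orbits on $\mathcal L\setminus\{L(g)\}$, so its only fixed point in $D\setminus A$ is $e_{L(g)}$.

For $a\in A$ put $\eta:=1-|a|$ and $x_{a,1}:=a$. For $g\neq1$ put

$$x_{a,g}:=\big(a+\eta e_{L(g)},\,w_{a,g}\big),\qquad|w_{a,g}|^2=\eta\big(2-2a(L(g))-\eta\big)\in(0,1].$$

Choose the directions of the $w_{a,g}$ pairwise distinct and in the upper half-plane. This is possible because $A\times G$ has the cardinality of the continuum. The points $x_{a,g}$ are then distinct, and we set $hx_{a,g}:=x_{a,hg}$. A direct computation gives

$$|x_{a,g}-e_L|^2=|a-e_L|^2+\begin{cases}0,&g\in L,\\2\eta,&g\notin L.\end{cases}$$

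This quantity is unchanged when $g$ is replaced by $hg$ with $h\in L$.

Finally, each circle $\{u\}\times\{w:|w|=s\}$, with $u\in D$ and $0<s\leqslant1$, still has continuum many unused points. Partition them into free $G$-orbits. The distance to each $e_L$ is constant on such a circle.

In the resulting action, each $h\neq1$ has the single fixed point $e_{L(h)}$ and preserves the distance to it. Thus (Q) holds, but the two generators have no common fixed point.

## 5. Application to the regularized inertial algorithm

We return to the setting of [19], where the mappings act on a Hilbert space and need not be continuous. Under (C), existence is elementary in this setting.

**Proposition 5.1.** *Let $X$ be a Hilbert space, assume* (C), *and suppose that each $T_\alpha$ is demicontractive and has a fixed point. Then $S\neq\emptyset$ if and only if some nonempty bounded closed convex set $D\subset C$ is invariant under every $T_\alpha$.*

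**Proof.** If $q\in S$, take $D=\{q\}$. Conversely, the sets $D\cap S_\alpha$ are bounded, closed and convex. They are nonempty by transfinite induction, using (C) and Lemma 2.4 at successor ordinals and weak compactness at limit ordinals. □

In particular, the hypothesis $\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$ of [19, Theorem 4.3] holds for commuting demicontractive mappings with fixed points that leave a common nonempty bounded closed convex set invariant. For strict pseudocontractions, the individual fixed points need not be assumed, by Theorem 3.3. For quasi-nonexpansive bijections, Theorem 4.4 and Lemma 2.4 allow commutativity to be replaced by membership in an elementary amenable group of quasi-nonexpansive mappings with fixed points that preserves such a set.

**Remark 5.1.** We do not know whether the Lipschitz condition in Theorem 3.3 can be weakened to continuity when $C$ is not compact. We also do not know whether Theorem 4.4 holds for all amenable groups, or whether its finite case can be proved without the classification.
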